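# Tight Bounds on the Acceleration Needed to Solve Monotone Equations in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of clock makes any continuous-time convergence rate arbitrarily fast. Such rates therefore cannot tell us which system for a monotone equation (ME) $F(x)=0$ is optimal, or why high-order smoothness helps. We measure a trajectory by its *effort* $t\int_0^t\|\ddot x\|$, with velocity jumps included, and minimize it over all *local systems*, meaning all rules that use $F$ only near points already visited. Suppose that $F$ is monotone and $p^{\rm th}$-order Lipschitz continuous with constant $L$, and has a zero within distance $R$. For small $\epsilon$, we prove that the least worst-case effort needed to reach $\|F(x)\|\le\epsilon$ is $\Theta_p\big(R\,(LR^p/\epsilon)^{1/(3p-1)}\big)$. The upper bound holds in every dimension. The lower bound covers randomized systems and holds once the dimension exceeds a polynomial in $LR^p/\epsilon$. Squared effort thus has exactly the exponent of the optimal $p^{\rm th}$-order oracle complexity. The same relation holds for high-dimensional convex minimization with a Lipschitz gradient.

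We also determine the cost of an *exact* solution in $\mathbb R^d$. A particle with $\|\ddot x\|\le1$ can come to rest at a zero of any continuous monotone operator with a zero within distance $R$ in time $O(d^{3/4}\sqrt R)$. No local system that starts at rest under this force bound has a better worst-case order. The proof rests on an optimal bound for chasing nested convex bodies when a move of length $s$ costs $s^\alpha$, for each fixed $\alpha\in(0,1]$.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and *monotone*, so that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The monotone equation (ME) problem asks for a point $x^\star$ with
$$F(x^\star)=0.\tag{1.1}$$
It contains unconstrained differentiable convex minimization and convex-concave saddle-point problems. Throughout, we start at the origin and assume that some solution satisfies $\|x^\star\|\le R$.

The discrete-time complexity of this problem is now understood. If $F$ is $p^{\rm th}$-order Lipschitz continuous with constant $L$, the number of $p^{\rm th}$-order oracle calls needed for $\|F(x)\|\le\epsilon$ in high dimension scales as $(LR^p/\epsilon)^{2/(3p-1)}$. The case $p=1$ is due to Yoon and Ryu (2021). For $p\ge2$, the exponent was settled by H. Zhang et al. (2026), X. Zhang et al. (2026) and Jiang and Yoon (2026), building on Chen et al. (2026a,b).

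The continuous-time theory is less complete. Lin and Jordan (2022) sought to explain global acceleration through the rescaled gradient system
$$\dot v=-\frac{F(x)}{\|F(x)\|^{1-1/p}},\qquad v=x+\frac{F(x)}{\|F(x)\|^{1-1/p}},\tag{1.2}$$
for which $\|F(x(t))\|=O(t^{-p/2})$. This estimate holds for every $p$ and every continuous monotone $F$ with a zero. Smoothness enters only at discretization, and the exponent can be changed at will by reparametrizing time. Two questions remain. Does the benefit of high-order Lipschitz continuity, together with its limit, show in the trajectories themselves? And does the finite-time convergence of normalized gradient flows, which Lin and Jordan discuss in their Section 2.3, have an optimal counterpart for general ME problems?

We answer both questions in terms of the *effort*
$$\mathcal E(x;t)=t\int_0^t\|\ddot x(s)\|\,ds,$$
where a jump of the velocity counts with its size. This is the total impulse applied to a unit mass when the run is compressed into unit time. It also measures difficulty of discretization: the local errors of $n$ equal Euler steps along the curve add up to at most $\mathcal E/n$. Linear changes of clock leave it unchanged, and our lower bounds cover all other causal changes of clock.

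**Our Contributions.**

1. For every $p\ge1$ and small $\epsilon$, the optimal effort for $p^{\rm th}$-order Lipschitz ME problems is of order $R\,(LR^p/\epsilon)^{1/(3p-1)}$, without logarithmic factors (Theorem 2.3). The lower bound needs polynomially large dimension. It allows unlimited memory, randomization and derivatives of every order.
2. For convex minimization with an $L$-Lipschitz gradient, again for small $\epsilon$ and polynomially large dimension, the optimal effort is of order $R\,(LR^2/\epsilon)^{1/4}$ (Theorem 2.4). It is attained by interpolating Nesterov's method. In both problems, $(\mathcal E/R)^2$ scales as the oracle complexity.
3. For continuous monotone operators on $\mathbb R^d$, the optimal effort for an exact solution is of order $Rd^{3/2}$. The optimal settling time under $\|\ddot x\|\le1$, starting at rest, is of order $d^{3/4}\sqrt R$ (Theorem 2.6). No strong monotonicity or error bound is assumed.
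4. For each fixed $\alpha\in(0,1]$, nested convex subsets of a Euclidean ball of radius $R$ can be chased at total cost $\sum_n\|y_n-y_{n-1}\|^\alpha=O_\alpha(d^{1-\alpha/2}R^\alpha)$, and this order is optimal (Theorem 3.1).

**Additional Related Works.** Continuous-time models of acceleration were developed by Su et al. (2016) and by Wibisono et al. (2016), who emphasized the freedom to rescale time. The closest work on lower bounds is Muehlebach and Jordan (2020). They fix the clock by normalizing the linearization of a smooth autonomous system, and bound its local rate at a nondegenerate minimizer. Our bounds are global and assume no particular form for the system.

Trajectory length is another clock-free measure (Bournez et al., 2017). Gupta et al. (2021) showed that gradient flow on quadratics with condition number $\kappa$ has worst-case length $\Theta(R\min\{\sqrt d,\sqrt{\log\kappa}\})$. Section 2.3 explains why length cannot reflect the polynomial oracle complexity. The finite-time results of Cortés (2006), Romero and Benosman (2020) and Garg et al. (2023) rely on conditions such as strong convexity, gradient dominance or strong monotonicity.

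Convex body chasing originates with Friedman and Linial (1993). For nested Euclidean bodies and $\alpha=1$, Bubeck et al. (2020) obtained $O(\sqrt{d\log d})$, and the preprint *Chasing Nested Convex Bodies Optimally* (2026) obtains $O(\sqrt d)$. A force bound requires $\alpha=1/2$, which a bound on total length does not provide. Our proof does not use these results, but starts from the Steiner point argument of Bubeck et al. (2020).

**Organization.** Section 2 sets up the model and states the results. Section 3 describes the optimal systems. Section 4 contains the proofs, and Section 5 lists open questions.

**Notation.** Norms are Euclidean or induced operator norms, and $\|u\|_M^2=u^\top Mu$. We call $F$ $p^{\rm th}$-order Lipschitz continuous if $D^{p-1}F$ is $L$-Lipschitz. Its Taylor polynomial $T_y$ of degree $p-1$ at $y$ then satisfies
$$\|F(z)-T_y(z)\|\le L\|z-y\|^p.\tag{1.3}$$
We write $\mathcal M(R)$ for the continuous monotone operators on $\mathbb R^d$ with a zero of norm at most $R$. Its $p^{\rm th}$-order Lipschitz members form $\mathcal M_p(L,R)$. Total variation is denoted by $\operatorname{Var}$. Positive constants $c,C$ may change from line to line.

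## 2 Continuous-Time Local Systems

### 2.1 Locality and effort

**Definition 2.1.** A *local system* on a class of operators assigns to each $F$ in the class a continuous curve $x_F:[0,\infty)\to\mathbb R^d$ with $x_F(0)=0$, subject to one rule: if $F'=F$ on a neighborhood of $x_F([0,t])$, then $x_{F'}=x_F$ on $[0,t]$. A *randomized* local system is a family of local systems indexed by a random seed. Dependence on the seed and on the parameters of $F$ is assumed measurable.

The system may know the parameters of the class and the target accuracy. The definition covers any uniquely solvable differential or differential-algebraic system that evaluates $F$ and its derivatives along $x(\cdot)$. In particular, it covers Eq. (1.2) with $v(0)$ chosen so that $x(0)=0$.

**Definition 2.2.** Suppose that $x$ is the integral on $[0,t]$ of a function $\dot x$ of bounded variation. We take $\dot x$ left-continuous, set $\dot x(0)=0$, and define
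$$\mathcal E(x;t)=t\cdot\operatorname{Var}(\dot x;[0,t]).$$
Otherwise $\mathcal E(x;t)=\infty$.

Effort is nondecreasing in $t$ and is at least the length of the curve. For nonoverlapping intervals $I_1,\dots,I_n\subseteq[0,t]$, the Cauchy–Schwarz inequality gives
$$\sqrt{\mathcal E(x;t)}\ \ge\ \sum_{i}\sqrt{|I_i|\operatorname{Var}(\dot x;I_i)}.\tag{2.1}$$

### 2.2 Main results

**Theorem 2.3.** *Let $p\ge1$ be an integer and $Q=LR^p/\epsilon\ge1$. There are constants $c_p,C_p,Q_p>0$, depending only on $p$, such that the following statements hold.*

1. *In every dimension, a deterministic local system reaches $\|F(x(t))\|\le\epsilon$ with $\mathcal E(x;t)\le C_pRQ^{1/(3p-1)}$ for every $F\in\mathcal M_p(L,R)$.*
2. *Let $Q\ge Q_p$ and $d\ge4Q^{12/(3p-1)}$. For every randomized local system on $\mathcal M_p(L,R)$ there is an $F$ in this class such that, with probability at least $1/2$,*
$$\|F(x(t))\|\le\epsilon\quad\Longrightarrow\quad\mathcal E(x;t)\ge c_pRQ^{1/(3p-1)}\qquad\text{for all }t.$$

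**Theorem 2.4.** *Consider the operators $F=\nabla f$, where $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$. Let $Q=LR^2/\epsilon\ge144$.*

1. *In every dimension, a deterministic local system reaches $f(x(t))-\min f\le\epsilon$ with effort at most $CRQ^{1/4}$ for every such $f$.*
2. *If $d\ge Q^3$, every randomized local system needs effort at least $cRQ^{1/4}$ on some such $f$, with probability at least $1/2$.*

**Remark 2.5.** The lower bound of Theorem 2.3 transfers to other normalizations, under the same assumptions.

- A system that starts at rest and obeys $\|\ddot x\|\le1$ has $\mathcal E\le t^2$. It therefore needs time $\Omega_p(\sqrt R\,Q^{1/(6p-2)})$. Part 1 attains this time if the bound is imposed on the average force over the run.
- For a system that starts at rest, $t^3\int_0^t\|\ddot x\|^2\ge\mathcal E^2=\Omega_p(R^2Q^{2/(3p-1)})$.
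- For locally rectifiable trajectories, parametrization by arc length preserves locality. Hence length $\times$ (1 + total curvature) is $\Omega_p(RQ^{1/(3p-1)})$, a statement that involves no clock.

We next turn to exact solutions in a fixed dimension.

**Theorem 2.6.** *There are absolute constants $c,C>0$ such that the following statements hold for every $d\ge1$.*

1. *There is a deterministic local system that starts at rest, has a $1$-Lipschitz velocity, and, for every $F\in\mathcal M(R)$, rests at a zero of $F$ from time $Cd^{3/4}\sqrt R$ onward. Its effort at that time is at most $C^2Rd^{3/2}$.*
2. *For every randomized local system on $\mathcal M(R)$ there is an $F$ in this class such that, with probability at least $1/2$, $F(x(t))=0$ implies $\mathcal E(x;t)\ge cRd^{3/2}$. This remains true on $\mathcal M_p(L,R)$ for any $p$ and $L>0$, with $F$ the gradient of a $C^\infty$ convex function.*

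### 2.3 Discussion

No change of clock makes the system in Eq. (1.2) optimal. Identify $\mathbb R^2$ with $\mathbb C$ and, for this example, center the coordinates at the solution. Take $F(x)=i\eta x$, $x(0)=1$, $L=R=1$ and $\epsilon=\eta/2$, with $\eta$ small. With $b=\eta^{1/p}|x|^{1/p-1}$, we have
$$v=(1+ib)x,\qquad \dot v/v=-(b^2+ib)/(1+b^2).$$
While $|x|$ falls from $1$ to $1/2$, we have $b\le2\eta^{1/p}$, and $\log|v|$ falls by at least $(\log2)/p$. So $x$ winds $\Omega_p(\eta^{-1/p})$ times around the solution. On each turn, $\operatorname{Re}x$ falls and rises by at least $1$, which contributes at least $1$ to Eq. (2.1). The effort is therefore $\Omega_p(Q^{2/p})$, against the attainable $O_p(Q^{1/(3p-1)})$.

Length alone cannot yield a polynomial lower bound. The system in Theorem 2.3 has length $O_p(R\log(2Q))$ for every $p$, by Lemma 4.2. The difficulty of an ME problem appears in how much the trajectory must turn.

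## 3 Optimal Systems

### 3.1 Algorithmic schemes

The first system coasts with velocity close to $-G$, where $G=F+\mu I$. It turns when the local Taylor model shows that this velocity is out of date, or when a time limit expires. Expanding $F$ at a predicted proximal point is the idea behind the optimal discrete methods cited in Section 1. Here there is an added difficulty, because stopping for an inner loop or a line search at every step would cost too much effort. We choose the step size during the flight instead.

**Algorithm 1 (Coasting system).** Set $\mu_0=6\cdot16^pLR^{p-1}$. Move along a segment to a minimizer of $\|T_0(z)+\mu_0z\|$ over $\|z\|\le R$, and stop. For $j=0,1,\dots$, run the phase below with
$$\mu=2^{-j}\mu_0,\quad n=2^{2j/(3p-1)},\quad\rho=4\mu R,\quad\theta=\frac{\rho}{\sqrt n},\quad H=\frac1{\mu n},\quad G=F+\mu I.$$

1. Let $z_0$ be the current position, and set $g_0=G(z_0)$, $e_0=0$ and $k=0$.
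2. While $\|g_k\|>\rho/8$:
   - Follow the curve $x_k(h)=z_k-hg_k+\exp(-h/H)\,e_k$ for $h\ge0$, and monitor
   $$m_k(h)=\min_{\|g-g_k\|\le\theta}\big\|T_{x_k(h)}(z_k-hg)+\mu(z_k-hg)-g\big\|.$$
   - Let $h_k$ be the first $h$ with $m_k(h)=\theta/12$ or $h=H$. Let $g_{k+1}$ be a minimizer at $h_k$.
   - Set $z_{k+1}=z_k-h_kg_{k+1}$ and $e_{k+1}=x_k(h_k)-z_{k+1}$, and increase $k$.
3. Move to $z_k$ along a segment in time $H$, and stop.

The system halts after the first phase with $3\mu R\le\epsilon$. Ties are broken by a fixed rule. Each phase is sped up by a constant factor, fixed in advance by Lemma 4.1.

The second system uses only the normalized operator $F/\|F\|$. It combines a ray search and a separating hyperplane, as in Solodov and Svaiter (1999), with an online rule for choosing points in shrinking convex sets.

**Algorithm 2 (Finite-time system).** Let $K_0=\{y:\|y\|\le R\}$ and $y_0=0$. For $k=0,1,\dots$, starting at rest at $y_k$:

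1. If $F(y_k)=0$, remain there. Otherwise set $u_k=F(y_k)/\|F(y_k)\|$.
2. Accelerate in the direction $-u_k$ with unit force until the first point $z_k$ with $\langle F(z_k),u_k\rangle\le\frac12\|F(z_k)\|$. Then brake with unit force.
3. If $F(z_k)=0$, move to $z_k$ and remain there. Otherwise set $K_{k+1}=K_k\cap\{y:\langle F(z_k),y-z_k\rangle\le0\}$.
4. Obtain $y_{k+1}\in K_{k+1}$ from Theorem 3.1 with $\alpha=1/2$, and move there.

A move of length $s$ in Steps 3 and 4 goes from rest to rest with unit force and takes time $2\sqrt s$.

### 3.2 Chasing with a concave cost

**Theorem 3.1.** *For each $\alpha\in(0,1]$ there are a constant $C_\alpha$ and a deterministic online rule with the following property. Given nonempty closed convex sets $\{y\in\mathbb R^d:\|y\|\le R\}=K_0\supseteq K_1\supseteq\cdots$, revealed one at a time, it selects $y_0=0$ and $y_n\in K_n$ with*
$$\sum_{n\ge1}\|y_n-y_{n-1}\|^\alpha\le C_\alpha\,d^{1-\alpha/2}R^\alpha.$$

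**Remark 3.2.** The order is optimal, by the example of Friedman and Linial (1993). At step $n\le d$, fix the $n^{\rm th}$ coordinate to whichever of $\pm R/\sqrt d$ is farther from its current value. This forces $d$ moves of length at least $R/\sqrt d$.

## 4 Convergence Analysis and Lower Bounds

### 4.1 Proof of Theorem 2.3

**Lemma 4.1.** *Suppose that a curve consists of finitely many pieces, each going from rest to rest. Suppose that piece $j$ has duration at most $\bar T_j$ and velocity variation at most $\bar V_j$. After piece $j$ is sped up by the factor $(\bar T_j/\bar V_j)^{1/2}$, the total effort is at most $\big(\sum_j(\bar T_j\bar V_j)^{1/2}\big)^2$.*

*Proof.* The new duration and the new variation of piece $j$ are both at most $(\bar T_j\bar V_j)^{1/2}$. ∎

**Lemma 4.2.** *If a phase of Algorithm 1 starts with $\|G(z_0)\|\le\rho$, it ends at a point $z$ with $\|G(z)\|\le\rho/4$. Its duration is at most $66/\mu$, its velocity variation is at most $400\sqrt n\rho$, and its length is $O(R)$.*

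*Proof.* **Accuracy of the model.** Let $t_k=h_0+\dots+h_{k-1}$ and $e(t_k+h)=\exp(-h/H)e_k$. The update gives $e_{k+1}=\exp(-h_k/H)e_k+h_k(g_{k+1}-g_k)$. Hence, during step $k$,
$$e(t)=\sum_{i<k}h_i(g_{i+1}-g_i)\exp\big(-(t-t_{i+1})/H\big).\tag{4.1}$$
Since $h_i\le H$ and $\|g_{i+1}-g_i\|\le\theta$,
$$\|e(t)\|\le3\theta\int_0^t\exp(-(t-s)/H)\,ds\le3H\theta.$$
Every candidate $z_k-hg$ in the definition of $m_k(h)$ is therefore within $4H\theta=16Rn^{-3/2}$ of $x_k(h)$. By Eq. (1.3) and the choice of $\mu$ and $n$, the Taylor error at every candidate is at most
$$L(16Rn^{-3/2})^p=\theta/24.$$

We claim that
$$\|G(z_k)-g_k\|\le\theta/8.\tag{4.2}$$
This holds for $k=0$. If it holds for $k$, the candidate $g=G(z_k)$ shows that $m_k(0)\le\theta/24$. Since $m_k$ is continuous, we have $h_k>0$ and $m_k(h_k)\le\theta/12$. Adding the Taylor error gives Eq. (4.2) for $k+1$.

**Descent.** Write $G_k=G(z_k)$. Since $G$ is $\mu$-strongly monotone and $z_{k+1}-z_k=-h_kg_{k+1}$, we have $\langle G_{k+1}-G_k,g_{k+1}\rangle\le-\mu h_k\|g_{k+1}\|^2$. Thus
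$$\begin{aligned}\|G_{k+1}\|^2-\|G_k\|^2&=\|G_{k+1}-g_{k+1}\|^2-\|G_k-g_{k+1}\|^2+2\langle G_{k+1}-G_k,g_{k+1}\rangle\\&\le\frac{\theta^2}{64}-\|G_k-g_{k+1}\|^2-2\mu h_k\|g_{k+1}\|^2.\end{aligned}$$
Consider a step that is not the last, so that $\|g_{k+1}\|>\rho/8$. If $h_k=H$, then $2\mu h_k\|g_{k+1}\|^2\ge\theta^2/32$.

Otherwise $m_k(h_k)=\theta/12$. The continuous map $g\mapsto g-G(z_k-h_kg)$ is $1$-strongly monotone, so it has a zero $g^*$, and Eq. (4.2) gives $\|g_{k+1}-g^*\|\le\theta/8$. If $\|g^*-g_k\|\le\theta$, then $g^*$ would be a candidate and $m_k(h_k)\le\theta/24$. So $\|g^*-g_k\|>\theta$, and $\|G_k-g_{k+1}\|\ge3\theta/4$.

In both cases, $\|G_k\|^2$ falls by at least $\theta^2/64=\rho^2/(64n)$. The number of steps is therefore $K\le64n+1\le65n$. At termination, $\|G(z_K)\|\le\rho/8+\theta/8\le\rho/4$.

**Duration and variation.** The duration is at most $(K+1)H\le66/\mu$. The velocity in Step 2 is $-g_k-e(t)/H$. Each term of Eq. (4.1) has variation at most $2H\theta$, so the velocity has variation at most $\rho+3K\theta$, including the start. Stopping at most doubles this, and Step 3 adds at most $6\theta$. The total is at most $400\sqrt n\rho$. Finally, $\|g_k\|\le\rho+\theta/8$ during the flights, so the speed is $O(\rho)$ and the length is $O(\rho/\mu)=O(R)$. ∎

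**Proof of Theorem 2.3, part 1.** Let $x_\mu$ be the zero of $F+\mu I$. Monotonicity gives $\langle x_\mu,x_\mu-x^\star\rangle\le0$, so $\|x_\mu\|\le R$. Comparing with $x_{\mu_0}$ and using Eq. (1.3) twice, we see that the first phase starts with $\|G(z_0)\|\le2LR^p\le4\mu_0R$.

By Lemma 4.2, a phase ends with $\|G(z)\|\le\mu R$. Then $\|z-x_\mu\|\le R$ and $\|z\|\le2R$, so
$$\|F(z)\|\le3\mu R,\qquad\|F(z)+\tfrac\mu2z\|\le2\mu R.$$
The second inequality is the hypothesis of Lemma 4.2 for the next phase. The first shows that the system ends at an $\epsilon$-solution, after a phase $J$ with $2^J\le C_pQ$.

Phase $j$ has $\bar T_j\bar V_j\le CR\,2^{j/(3p-1)}$, and the initial segment has $\bar T\bar V\le2R$. Lemma 4.1 and a geometric sum bound the effort by $C_pRQ^{1/(3p-1)}$. The system is local because it uses Taylor polynomials only at visited points. ∎

For the lower bound we hide a chain of directions in a random frame, as is standard for discrete oracles (Woodworth and Srebro, 2017). The point specific to continuous time is that the *velocity* is also nearly orthogonal to each direction when that direction is discovered.

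Fix an integer $n\ge1$ and $r>0$. For orthonormal $u_1,\dots,u_n$, write $\xi_j(x)=\langle u_j,x\rangle$ and
$$U_i=\{x:\ \xi_i(x)<2r/3,\ \ |\xi_j(x)|<r/3\text{ for all }j>i\}.$$

**Lemma 4.3.** *Suppose that each orthonormal frame determines operators $F^1,\dots,F^n$ in the domain of a randomized local system. Suppose that $F^i$ depends only on $u_1,\dots,u_i$, and that $F^i=F^n$ on $U_i$. If $d\ge4n^6$, there is a frame for which, with probability at least $1/2$, the trajectory $x$ of $F^n$ satisfies*
$$\xi_n(x(T))>r\quad\Longrightarrow\quad\mathcal E(x;T)\ge B:=n^2r/8\qquad\text{for all }T.$$

*Proof.* Fix the seed and draw the frame uniformly. Let $x^i$ be the trajectory of $F^i$, and set
$$t_i=\inf\{t:\xi_i(x^i(t))\ge r/2\},\qquad S_i=\sup\{t:\mathcal E(x^i;t)<B\}.$$
These objects depend only on $u_1,\dots,u_i$. Conditionally on those vectors, $\mathbb E\langle u_j,w\rangle^2\le\|w\|^2/(d-n)$ for $j>i$ and any fixed $w$.

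The curve $x^i$ has length at most $B$ before $S_i$. Minkowski's inequality therefore gives
$$\mathbb E\Big(\int_0^{S_i}|\langle u_j,\dot x^i\rangle|\Big)^2\le\frac{B^2}{d-n}.$$
By Markov's inequality and a union bound, the following statements hold except with probability $(n^6/8+n^3)/(d-n)\le3/8$:

- (a) $|\xi_j(x^i(t))|\le r/4$ for all $i<j$ and $t\le S_i$.
- (b) $|\langle u_{i+1},\dot x^i(t_i)\rangle|\le\|\dot x^i(t_i)\|/n$ for every $i<n$ for which $t_i$ and $\mathcal E(x^i;t_i)$ are finite.

Assume (a) and (b), and suppose that $\xi_n(x(T))>r$ while $\mathcal E(x;T)<B$. Up to time $\min\{t_i,S_i,T\}$, and by continuity slightly beyond, $x^i$ stays in the open set $U_i$. By locality it coincides with $x$ on that interval. If $S_i<\min\{t_i,T\}$, then $x^i$ would have effort below $B$ after time $S_i$, which is impossible. So $S_i\ge\min\{t_i,T\}$, and $x=x^i$ on $[0,\min\{t_i,T\}]$.

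On this interval $\xi_n(x)\le r/2$, which forces $t_i<T$. By (a), we also have $0=:t_0<t_1<\dots<t_n$, and $\xi_{i+1}(x)$ grows by at least $r/4$ on $[t_i,t_{i+1}]$.

Let $V=\operatorname{Var}(\dot x;[0,T])$ and $V_i=\operatorname{Var}(\dot x;[t_i,t_{i+1}])$. Using (b), $\dot x(0)=0$ and $\|\dot x(t_i)\|\le V$, we obtain
$$\frac r4\le(t_{i+1}-t_i)\Big(\frac Vn+V_i\Big),\qquad0\le i<n.$$
Dividing and summing gives
$$2V\ge\frac r4\sum_{i=0}^{n-1}\frac1{t_{i+1}-t_i}\ge\frac{n^2r}{4T}.$$
Thus $TV\ge B$, a contradiction. Averaging over the seed yields the required frame. ∎

**Proof of Theorem 2.3, part 2.** We use a nonexpansive shift with a dead zone. Shift instances appear in Park and Ryu (2022), and the scaling is that of the high-order oracle lower bounds cited in Section 1.

Fix a $C^\infty$ function $\varphi_0$ that vanishes on $(-\infty,1]$, with $0\le\varphi_0'\le1$ everywhere and $\varphi_0'=1$ on $[2,\infty)$. Put
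$$r=\frac{R}{3n^{3/2}},\qquad\varphi(s)=r\varphi_0(s/r),\qquad\kappa=2+\sup|\varphi_0^{(p)}|,\qquad\ell=\frac{Lr^{p-1}}\kappa.$$
Then $s-2r\le\varphi(s)$ and $0\le\varphi(s)\le\max\{s,0\}$. Define
$$F^i(x)=\ell\Big(x-3nr\,u_1-\sum_{j<i}\varphi(\xi_j(x))\,u_{j+1}\Big).$$

The sum is nonexpansive, so $F^i$ is monotone and $2\ell$-Lipschitz. For $p\ge2$, orthonormality gives $\|D^pF^i\|\le\ell\sup|\varphi^{(p)}|\le L$. The zero of $F^i$ lies in the span of $u_1,\dots,u_i$ and has coordinates in $[0,3nr]$, so its norm is at most $R$. Thus $F^i\in\mathcal M_p(L,R)$. Also $F^i=F^n$ on $U_i$.

If $\xi_n(x)\le r$, telescoping gives
$$-\frac1\ell\sum_{j=1}^n\langle u_j,F^n(x)\rangle\ge3nr-\xi_n(x)-2(n-1)r\ge nr.$$
Hence
$$\|F^n(x)\|\ge\ell r\sqrt n=\frac{LR^p}{3^p\kappa\,n^{(3p-1)/2}}.$$
Take $Q_p=2\cdot3^p\kappa$ and $n=\lfloor(Q/Q_p)^{2/(3p-1)}\rfloor$. The last expression is then at least $2\epsilon$, and $d\ge4n^6$. Lemma 4.3 gives effort at least $n^2r/8=R\sqrt n/24$. ∎

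### 4.2 Proof of Theorem 2.4

For the lower bound, let $n=\lfloor\sqrt Q/12\rfloor$, $r=R/(3n^{3/2})$ and $\xi_0\equiv3nr$. Define
$$f^i(x)=\frac L8\sum_{j=0}^{i-1}\max\{\xi_j(x)-\xi_{j+1}(x)-r,\,0\}^2.$$
This function is convex, has an $L$-Lipschitz gradient, and vanishes at $3nr(u_1+\dots+u_i)$, a point of norm at most $R$. It agrees with $f^n$ on $U_i$. If $\xi_n(x)\le r$, the $n$ maxima in $f^n(x)$ add up to at least $nr$. Then $f^n(x)\ge Lnr^2/8=LR^2/(72n^2)\ge2\epsilon$. Lemma 4.3 gives effort at least $R\sqrt n/24$.

For the upper bound, run the method of Nesterov (1983) from $w_0=z_0=0$ with $\tau_k=2/(k+2)$:
$$y_k=(1-\tau_k)w_k+\tau_kz_k,\quad\zeta_k=-\frac{\nabla f(y_k)}{2L\tau_k},\quad z_{k+1}=z_k+\zeta_k,\quad w_{k+1}=y_k+\tau_k\zeta_k.$$
Assume $\min f=0$. Smoothness gives $f(w_{k+1})\le f(y_k)-\frac{3L}2\tau_k^2\|\zeta_k\|^2$. Convexity gives $f(y_k)\le(1-\tau_k)f(w_k)+\tau_k\langle\nabla f(y_k),z_k-x^\star\rangle$. Together they yield
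$$\frac{f(w_{k+1})}{\tau_k^2}+L\|z_{k+1}-x^\star\|^2+\frac L2\|\zeta_k\|^2\le\frac{1-\tau_k}{\tau_k^2}f(w_k)+L\|z_k-x^\star\|^2.$$
Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, this telescopes to
$$f(w_{k+1})\le\tau_k^2LR^2,\qquad\|z_k-x^\star\|\le R,\qquad\sum_k\|\zeta_k\|^2\le2R^2.$$

Each $w_k$ is a convex combination of the $z_i$, so $a_k=z_k-w_k$ has norm at most $2R$. Moreover,
$$y_{k+1}-y_k=\tau_{k+1}a_{k+1}+\tau_k\zeta_k,\qquad a_{k+1}=(1-\tau_k)(a_k+\zeta_k).$$
For $k\ge1$ it follows that
$$\|y_{k+1}-y_k\|\le\frac{CR}k,\qquad\|y_{k+1}-2y_k+y_{k-1}\|\le\frac{CR}{k^2}+\frac{C(\|\zeta_k\|+\|\zeta_{k-1}\|)}k.$$

Traverse the polygon $y_n,\dots,y_{2n}$ from rest to rest, spending unit time on each edge. The duration is $n$, and by Cauchy–Schwarz the velocity variation is at most $CR/\sqrt n$. Let $N\in[2\sqrt Q,4\sqrt Q)$ be a power of two, so that $f(w_N)\le\epsilon$. Concatenate the segment from $y_0$ to $y_1$, these polygons for $n=1,2,4,\dots,N/2$, and the segment from $y_N$ to $w_N$. This is a local system, and Lemma 4.1 bounds its effort by $CR\sqrt N$. ∎

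### 4.3 Proof of Theorem 3.1

By scaling we take $R=\sqrt d$, and we must bound the cost by $Cd$. In this subsection constants depend only on $\alpha$, and $\beta=\alpha/128$.

We select the mean projection of a Gaussian vector onto the current set, which is a regularized Steiner point. Two devices keep this point nearly still. In directions where it responds to the mean of the Gaussian, we shift that mean to cancel its motion. In directions where it does not respond, we enlarge the variance, in the spirit of space dilation (Shor, 1970), which makes the motion small.

Let $\gamma$ be a standard Gaussian vector. For a nonempty compact convex $K$ and $0\prec W\preceq I$, define
$$h_K(z)=\max_{y\in K}\{\langle z,y\rangle-\tfrac12\|y\|^2\},\qquad\Phi_{K,W}(q)=\mathbb E\,h_K(q+W^{-1/2}\gamma).$$
The gradient of $h_K$ is the projection onto $K$. Hence
$$\nabla\Phi_{K,W}(q)\in K,\qquad0\preceq\nabla^2\Phi_{K,W}(q)\preceq I.\tag{4.3}$$

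**Lemma 4.4.** *Let $\psi$ be a finite sum of functions $q\mapsto\mathbb Ef(q+W^{-1/2}\gamma)$, each with its own $f\ge0$ of polynomial growth and its own $0\prec W\preceq M$. For $s\in[0,1]$,*
$$\psi(q+su)\le\psi(q)^{1-s}\big(e^{\|u\|_M^2/2}\,\psi(q+u)\big)^s.\tag{4.4}$$

*Proof.* Each summand, multiplied by $e^{\|q\|_W^2/2}$, is the Laplace transform of a nonnegative measure evaluated at $Wq$, and so is log-convex. Multiplication by $e^{\|q\|^2_{M-W}/2}$ and summation preserve log-convexity. Thus either $\psi\equiv0$, or $s\mapsto\log\psi(q+su)+s^2\|u\|_M^2/2$ is convex. This implies Eq. (4.4). ∎

**Dilations.** Start with $W_0=I$. When $K_n$ arrives, set $W=W_{n-1}$ and repeat the following step for as long as possible. Find $q$ and a unit vector $a$ such that
$$\|q\|_W\le1,\qquad\tau:=a^\top Wa\ge2^{-n},\qquad a^\top\nabla^2\Phi_{K_n,W}(q)\,a<\tau^{1+4\beta},$$
and replace $W^{-1}$ by $W^{-1}+vv^\top$, where $v=\sqrt{\beta/(4\tau)}\,a$. Call the final matrix $W_n$, and put $\Phi_n=\Phi_{K_n,W_n}$.

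**Lemma 4.5.** *For $\theta\in(0,1]$, at most $Cd\log(1+1/\theta)$ dilations in the whole run have $\tau\ge\theta$. In particular, each loop terminates and $\sum\tau^{2\beta}\le Cd$. A dilation increases $\Phi_{K_n,W}(q')$ by at most $e^{9/\beta}\tau^{2\beta}$ whenever $\|q'\|_W\le2$.*

*Proof.* A dilation subtracts $bWaa^\top W/\tau$ from $W$, where $b=\beta/(4+\beta)$. It multiplies $\det(W+\theta I)$ by
$$1-\frac b\tau\,a^\top W(W+\theta I)^{-1}Wa\le1-\frac{b\tau}{\tau+\theta},$$
where we used Cauchy–Schwarz. This determinant stays between $\theta^d$ and $(1+\theta)^d$, which proves the count. Summing over dyadic ranges of $\tau$ gives $\sum\tau^{2\beta}\le Cd$.

Write $\Phi=\Phi_{K_n,W}$. The function $a^\top\nabla^2\Phi(\cdot)a$ is the Gaussian smoothing of a function with values in $[0,1]$. Apply Eq. (4.4) with $s=\beta$ and $u=w/\beta$. Since $(1+4\beta)(1-\beta)\ge1+2\beta$, we get
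$$a^\top\nabla^2\Phi(q+w)\,a\le\tau^{1+2\beta}\exp\big(\|w\|_W^2/(2\beta)\big).$$
With a standard scalar Gaussian $\eta$, the increase at $q'$ equals
$$\mathbb E\,\Phi(q'+\eta v)-\Phi(q')=\mathbb E\,\eta^2\int_0^1(1-s)\,v^\top\nabla^2\Phi(q'+s\eta v)\,v\,ds.$$
Here $\|q'-q+s\eta v\|_W^2\le18+\beta\eta^2/2$. The increase is therefore at most $\frac\beta8\tau^{2\beta}e^{9/\beta}\,\mathbb E[\eta^2e^{\eta^2/4}]$, and the last expectation is $2\sqrt2$. ∎

No dilation is possible for $W_n$. Treating the cases $a^\top W_na\ge\theta$ and $a^\top W_na<\theta$ separately, we obtain
$$\nabla^2\Phi_n(q)+\theta^{1+4\beta}I\succeq\tfrac12\theta^{4\beta}(W_n+\theta I)\qquad\text{if }\|q\|_{W_n}\le1\text{ and }\theta\ge2^{-n}.\tag{4.5}$$

**A measure of progress.** For $m<n$, write $\Phi_m-\Phi_n=\Delta^-_{m,n}-\Delta^+_{m,n}$. Here $\Delta^-_{m,n}$ is the sum of the decreases caused by shrinking the set, and $\Delta^+_{m,n}$ is the sum of the increases caused by dilations.

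Both functions satisfy Lemma 4.4 for any $M\succeq W_m$. Indeed, the functions being smoothed are $h_{K_{l-1}}-h_{K_l}$ and $\mathbb E\,h_{K_l}(\cdot+\eta v)-h_{K_l}$, which are nonnegative.

Let $A_{m,n}$ be the sum of $e^{9/\beta}\tau^{2\beta}$ over these dilations, and set
$$\omega_{m,n}(q)=\Delta^-_{m,n}(q)+A_{m,n}.$$
This quantity is nonnegative and additive over consecutive intervals. By Lemma 4.5, $\Delta^+_{m,n}(q)\le A_{m,n}$ whenever $\|q\|_{W_m}\le2$. Also $\Phi_0(0)\le d/2$ and $\Phi_n(0)\ge-d/2$, so
$$\omega_{0,n}(0)\le d+2A_{0,n}\le Cd.\tag{4.6}$$

**Lemma 4.6.** *Let $m<n$ and $\delta,\theta\in(0,1]$. Put $M=W_m+\theta I$ and $\Lambda=\log(5/(\theta\delta))$. Suppose that $\|q\|_{W_m}\le1/2$ and $\omega_{m,n}(q)\le\delta$.*

1. *If $\|w\|_M\le s\le1$, then $\omega_{m,n}(q+w)\le\delta(1+e^{s\Lambda})$.*
2. *Suppose also that $\det M\le2\det(W_n+\theta I)$, $\theta\ge2^{-n}$ and $8\delta\Lambda\theta^{-4\beta}<1/2$. Then there is $w$ with*
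$$\|w\|_M\le8\delta\Lambda\theta^{-4\beta},\qquad\|\nabla\Phi_n(q+w)-\nabla\Phi_m(q)\|\le\sqrt\theta.$$

*Proof.* We omit the subscripts $m,n$. Let $\|u\|_M\le1$ and $E=\Phi_m-\Phi_n$. By Eq. (4.3), $E(q+u)+E(q-u)\le2E(q)+\|u\|^2$. Since $\Delta^-\ge0$ and $\Delta^+(q\pm u)\le A$,
$$\Delta^-(q+u)\le2\Delta^-(q)+2A+1/\theta\le3/\theta.$$
Thus both $\psi=\Delta^-$ and $\psi=\Delta^+$ satisfy $\psi(q)\le\delta$ and $\psi(q+u)\le3/\theta$. Eq. (4.4) gives
$$\psi(q+su)\le\psi(q)^{1-s}(5/\theta)^s,$$
which proves part 1.

Differentiating at $s=0$ gives $\langle\nabla\psi(q),u\rangle\le\psi(q)\log\big(5/(\theta\psi(q))\big)\le\delta\Lambda$. The same holds for $-u$. Consequently,
$$|\langle\nabla E(q),w\rangle|\le2\delta\Lambda\|w\|_M\qquad\text{for all }w.\tag{4.7}$$

For part 2, note that $M\succeq W_n+\theta I$, so the determinant condition implies $M\preceq2(W_n+\theta I)$. Put $\nu=\theta^{1+4\beta}$, and let $w$ minimize
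$$\Phi_n(q+w)-\langle\nabla\Phi_m(q),w\rangle+\tfrac\nu2\|w\|^2\qquad\text{over }\|w\|_M\le\tfrac12.$$
Eq. (4.5), the optimality condition and Eq. (4.7) give, in this order,
$$\tfrac14\theta^{4\beta}\|w\|_M^2\le\langle\nabla\Phi_n(q+w)-\nabla\Phi_n(q)+\nu w,w\rangle\le\langle\nabla E(q),w\rangle\le2\delta\Lambda\|w\|_M.$$
This proves the bound on $w$ and shows that the constraint is inactive. Hence $\nabla\Phi_n(q+w)-\nabla\Phi_m(q)=-\nu w$, whose norm is at most $\nu\|w\|_M/\sqrt\theta\le\sqrt\theta$. ∎

**The online rule.** Set
$$\delta_j=2^{-j}\delta_0,\qquad\theta_j=\delta_j^{8/\alpha},\qquad\Lambda_j=\log\frac{30}{\theta_{j+1}\delta_j}.$$
Note that $\theta_j^{4\beta}=\delta_j^{1/4}$. Choose $\delta_0>0$, depending only on $\alpha$, so small that
$$\sum_{j\ge0}\sqrt{\delta_j}<\tfrac12,\qquad8\delta_j^{1/4}\Lambda_j\le1\quad\text{for all }j.\tag{4.8}$$

At each level $j\ge0$ we partition the indices into consecutive *blocks*, and each level refines the previous one. A block with first index $m$ carries a *shift* $q$ and the *center* $\nabla\Phi_m(q)$. Index $0$ opens a block with shift $0$ at every level. Its center is $y_0=0$ by symmetry.

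When $K_n$ arrives, test the current block at levels $j=0,1,\dots$, with its own $m$ and $q$, for the conditions
$$\text{(i) }\omega_{m,n}(q)\le\delta_j,\qquad\text{(ii) }\det(W_m+\theta_jI)\le2\det(W_n+\theta_jI),\qquad\text{(iii) }\theta_j\ge2^{-n}.$$
Let $j$ be the first level at which a condition fails. It exists because of (iii). Index $n$ joins the current blocks at levels less than $j$. It opens new blocks at all other levels, with a common shift $q'$ chosen as follows.

- If $j=0$, take $q'=0$.
- If $j\ge1$, apply part 2 of Lemma 4.6 to the block at level $j-1$, with parameters $\delta_{j-1},\theta_{j-1}$, and take $q'=q+w$.

We output $y_n=\nabla\Phi_n(q')$, which lies in $K_n$ by Eq. (4.3).

By Eq. (4.8), a correction made inside a level-$j$ block satisfies $\|w\|_{W_m+\theta_jI}\le\sqrt{\delta_j}$. The matrices $W_n$ decrease, so by induction every block has $\|q\|_{W_m}\le\sum_j\sqrt{\delta_j}<1/2$. The lemma therefore always applies. It also shows that the center of a level-$(j+1)$ block is within $\sqrt{\theta_j}$ of the center of its parent.

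**Counting blocks.** Let $N_j$ be the number of level-$j$ blocks. Over the whole run, $\log\det(W+\theta_jI)$ falls by at most $d\log(1+1/\theta_j)$. Condition (iii) fails only for $n<\log_2(1/\theta_j)$. So (ii) and (iii) end at most $Cd(j+1)$ blocks at level $j$. Together with Eq. (4.6), this gives $N_0\le Cd$.

Now take a level-$j$ block with shift $q$, and a child with first index $m'$ and shift $q+w$. Suppose that the child is ended by (i) at an index $n$ that still belongs to the parent. If $\omega_{m',n}(q)\le\delta_j/6$, then part 1 of Lemma 4.6, with $\delta=\delta_j/6$, $\theta=\theta_{j+1}$ and $s=\sqrt{\delta_j}$, would give
$$\omega_{m',n}(q+w)\le\tfrac{\delta_j}6\big(1+e^{1/8}\big)\le\delta_{j+1}.$$
This contradicts the failure of (i). Hence $\omega_{m',n}(q)>\delta_j/6$, and by additivity each parent has at most six such children. We conclude that
$$N_{j+1}\le7N_j+Cd(j+2),\qquad\text{and so}\qquad N_j\le Cd\,8^j.$$

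**Total cost.** Fix a finite horizon. Let $y_n^j$ be the center of the level-$j$ block that contains $n$, and put $P_j=\sum_n\|y^j_n-y^j_{n-1}\|^\alpha$.

Let $m<n$ be consecutive first indices at level $0$, and put $E=\Phi_m-\Phi_n$. For a unit vector $u$,
$$-A_{m,n}\le E(u)\le\Delta^-_{m,n}(0)+\langle\nabla E(0),u\rangle+\tfrac12.$$
So the corresponding jump $\|\nabla E(0)\|$ is at most $\omega_{m,n}(0)+1/2$. Since $s^\alpha\le1+s$, Eq. (4.6) gives $P_0\le Cd$.

The difference $y^{j+1}_n-y^j_n$ is constant on each level-$(j+1)$ block and has norm at most $\sqrt{\theta_j}$. Subadditivity of $s^\alpha$ gives
$$P_{j+1}\le P_j+N_{j+1}(2\sqrt{\theta_j})^\alpha\le P_j+Cd\,8^j\delta_j^4\le P_j+Cd\,2^{-j}.$$
Thus $P_j\le Cd$ for all $j$. For large $j$, we have $y_n^j=y_n$ throughout the horizon. The bound does not depend on the horizon, and the theorem follows. ∎

### 4.4 Proof of Theorem 2.6

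**Upper bound.** Consider Algorithm 2. By monotonicity, every $K_k$ contains $x^\star$. If the search in Step 2 has not yet stopped at $z=y_k-su_k$, then $F(z)\ne0$ and
$$\langle F(z),y_k-x^\star\rangle\ge\langle F(z),y_k-z\rangle\ge\tfrac s2\|F(z)\|.$$
So the search stops at a distance $s_k\le2\|y_k-x^\star\|\le4R$. If $F(z_k)=0$, this last round takes time at most $10\sqrt R$.

Otherwise, continuity gives $\langle F(z_k),u_k\rangle=\frac12\|F(z_k)\|$, so the new half-space lies at distance $s_k/2$ from $y_k$. Hence $\ell_k:=\|y_{k+1}-y_k\|\ge s_k/2$. Step 2 takes time $2\sqrt{2s_k}$ and ends at distance $2s_k$ from $y_k$. The whole round therefore takes time at most
$$4\sqrt{\ell_k}+2\sqrt{5\ell_k}\le9\sqrt{\ell_k}.$$
Theorem 3.1 with $\alpha=1/2$ bounds the total time by $Cd^{3/4}\sqrt R$.

If there are infinitely many rounds, then $\sum\ell_k<\infty$. The position, and with it $y_k$ and $z_k$, converges to a point $\bar x$, and the velocity tends to zero. If $F(\bar x)\ne0$, continuity would give $\langle F(z_k),u_k\rangle/\|F(z_k)\|\to1$, whereas this ratio always equals $1/2$. So $F(\bar x)=0$, and we let the system rest at $\bar x$. It is local because all its decisions use values of $F$ at visited points.

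**Lower bound.** We encode a hidden vertex of the cube in a smooth convex function that reveals one sign at a time. By scaling, take $R=\frac52\sqrt d$. Let
$$\chi(s)=\max\{0,\ 2-s,\ 2|s|-6\}.$$
This convex function vanishes exactly on $[2,3]$, and $\max\{10,\chi(s)\}$ is even in $s$. Let $\zeta$ have a $C^\infty$ density supported in $[-\frac14,\frac14]^d$. For $\sigma\in\{\pm1\}^d$, define
$$f_\sigma(x)=\mathbb E\max_{1\le i\le d}20^{-i}\chi\big(\sigma_i(x_i+\zeta_i)\big).$$

This function is convex and $C^\infty$, and its derivatives of every positive order are bounded. It vanishes at $\frac52\sigma$, and every minimizer satisfies $\sigma_ix_i\ge1$ for all $i$. A small positive multiple of $\nabla f_\sigma$, with a factor independent of $\sigma$, therefore lies in any prescribed class $\mathcal M_p(L,R)$.

If $\sigma_ix_i<5/4$, the $i^{\rm th}$ term of the maximum is at least $20^{-i}/2\ge10\cdot20^{-j}$ for every $j>i$. Since $\max\{10,\chi\}$ is even, $f_\sigma(x)$ is then independent of $\sigma_{i+1},\dots,\sigma_d$.

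Fix the seed, draw $\sigma$ uniformly, and let $N=\lfloor d/3\rfloor$. Set $t_0=0$, and for $1\le l\le N$ let $t_l$ be the first time at which $\min_{i\le3l}\sigma_ix_i(t)\ge1$. Up to time $t_l$, the trajectory stays in the open set where this minimum is below $5/4$. By locality, $t_l$ and the trajectory up to that time depend only on the first $3l$ signs.

For $l<N$, consider the tangent ray $x(t_l)+s\dot x(t_l)$, $s\ge0$, in coordinates $3l+1,3l+2,3l+3$. Each coordinate changes sign at most once, so the ray misses at least four of the eight open orthants. Select four missed orthants, or any four if the ray is undefined. Call $l$ *costly* if $(\sigma_{3l+1},\sigma_{3l+2},\sigma_{3l+3})$ lies in one of them. These events are independent and each has probability $1/2$. With probability at least $1/2$, at least $N/2$ indices are costly.

Suppose that $x(T)$ is a minimizer and $\mathcal E(x;T)<\infty$. Then $t_N\le T$. For a costly $l$, the point $x(t_{l+1})$ is at distance at least $1$ from the tangent ray, so
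$$(t_{l+1}-t_l)\operatorname{Var}(\dot x;[t_l,t_{l+1}])\ge1.$$
On the event above, Eq. (2.1) gives $\mathcal E(x;T)\ge N^2/4$. In addition, $\mathcal E(x;T)\ge\|x(T)\|\ge1$. Hence the effort is at least a constant multiple of $d^2=\frac25Rd^{3/2}$. Averaging over the seed fixes $\sigma$. ∎

## 5 Conclusions

We have obtained matching upper and lower bounds on the effort of local dynamical systems in two regimes. In high dimension, squared effort reproduces the oracle complexity exponent for ME problems at every order of smoothness, and for convex minimization with a Lipschitz gradient. For exact solutions in dimension $d$, the optimal effort is of order $Rd^{3/2}$, and smoothness does not reduce it.

Several questions remain open. We have not determined the joint dependence on $d$ and $\epsilon$ between these regimes. Algorithm 1 uses velocity jumps, and we do not know whether its rate is attainable under a pointwise force bound. Finally, effort does not count internal computation, and we make no efficiency claim for the Taylor subproblems or for the rule of Theorem 3.1.
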